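# Global Target Tracking of Networked Robotic Systems under Fully Sampled Control: Failure of the Zero-Order Hold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether networked robots can track a moving target from every initial state when their local controllers, and not only their interaction, are sampled. The robots are Euler–Lagrange systems with bounded disturbances, known only through the standard bounds. A zero-order hold with some fixed period suffices if and only if the robots have one joint. With two or more joints, the obstruction lies arbitrarily close to every revolute arm. For any zero-order-hold controller with a fixed period, however large its torques, a $C^1$-small change of the inertia (smooth, but not necessarily periodic) and an arbitrarily small disturbance drive the velocity to infinity from any sufficiently fast initial state. Conversely, a PD-like torque that is switched off after a time inversely proportional to the sampled speed achieves global tracking for any number of joints. For a small period $h$, a target with bounded velocity and acceleration, and a fixed digraph rooted at the target, the position and velocity errors have the optimal orders $h^2$ and $h$.

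## 1 Introduction

Networked robotic systems (NRSs) exchange information at discrete instants. Ge, Guan, Hu, He and Liao [1] addressed target tracking in this setting by distributed controller-estimator algorithms (DCEA), which combine an impulsive estimator with a model-free PD-like controller. Their error bounds are stated for all initial states. However, only the interaction is sampled there. Each robot still measures its own state and updates its torque continuously. It is natural to ask whether a global guarantee survives when the whole loop is digital.

General sampled-data theory gives semiglobal results, in which the period shrinks as the initial state grows [2,3]. Global results are known under linear growth conditions [4], which the Coriolis forces violate, or with a state-dependent sampling rate [5]. On the negative side, Xie and Guo [6] and Xue and Guo [7] found limits of feedback for scalar systems with an unknown nonlinearity. Those systems can be violently unstable, whereas a free robot conserves its energy. Recently, Zhao, Zhu and Guo [8] constructed a manipulator that no continuous PID controller regulates globally. That result concerns one family of controllers and does not involve sampling.

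This paper answers the question for the class of robots used in [1]. The main contributions are as follows.

1. In contrast to the sufficient conditions in [2,3], we prove a limit on *all* zero-order-hold controllers. With two or more joints, none is global under arbitrarily small $C^1$ errors in the inertia and arbitrarily small disturbances. For $h\le1$, failure begins at speeds of order $1/h$.
2. In contrast to [1] and [5], we obtain global model-free tracking from periodic samples alone, for small $h$, by truncating the hold.
3. We show that two features of this remedy are necessary for a velocity bound that is uniform over the class, when there are two or more joints. Piecewise constant torques need pieces as short as the inverse speed, and torques of any shape must grow linearly with the speed.

Three ideas are borrowed. Choosing the unknown system along the closed-loop trajectory follows [6,7]. Steering a volume-preserving flow by small controls goes back to Lobry [9]; see Burago, Ivanov and Novikov [10] for the noncompact case. Turning a slightly curved path into a geodesic by a $C^1$-small conformal change is used in Rifford's closing lemma [11]. The new difficulty is uniformity over torques of unlimited size.

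*Notations:* $|\cdot|$ is the Euclidean or induced norm, and $\|\cdot\|$ is the supremum norm of a function. We put $\|\phi\|_{C^1}=\|\phi\|+\|\nabla\phi\|$ and $\operatorname{sat}(x)=x/\max(1,|x|)$. *Periodic* means invariant under the lattice $2\pi\mathbb Z^m$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Problem Formulation and Preliminaries

### 2.1 Dynamic Models and Control Problem

Robot $i\in\{1,\dots,n\}$ is described by
$$\mathcal M_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+\mathcal G_i(q_i)=\tau_i+d_i,\qquad q_i\in\mathbb R^m. \tag{1}$$
Here $\mathcal M_i$ and $\mathcal G_i$ are smooth, $\mathcal C_i$ is formed from the Christoffel symbols of $\mathcal M_i$, and $d_i$ is a disturbance. Fix $0<\lambda_m<\lambda_M$ and $\lambda_c,\lambda_g,\lambda_d>0$. The class $\mathcal R$ consists of the robots with the following properties.

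- **(P1)** $\mathcal M_i$ is symmetric and $\lambda_mI\le\mathcal M_i\le\lambda_MI$.
- **(P2)** $\dot{\mathcal M}_i-2\mathcal C_i$ is skew-symmetric.
- **(P3)** $|\mathcal C_i(q,v)|\le\lambda_c|v|$, $|\mathcal G_i|\le\lambda_g$ and $|d_i|\le\lambda_d$.

The target is node $0$, with position $q_0$ and velocity $v_0$. The interaction digraph has constant weights $w_{ij}\ge0$, with $w_{ii}=0$ and $\varpi_i=\sum_{j=0}^nw_{ij}$. We make two assumptions.

- **(A1)** $|v_0|\le\gamma_1$ and $|\dot v_0|\le\gamma_2$.
- **(A2)** The digraph has a spanning tree rooted at node $0$.

An algorithm is *fully sampled* if each robot measures its state and exchanges data only at the instants $t_k$, and fixes its torque on $[t_k,t_{k+1})$ at time $t_k$. Unless stated otherwise, $t_k=kh$. The control problem is to find such an algorithm and finite $\rho_1,\rho_2$ with
$$\limsup_{t\to\infty}|q_i-q_0|\le\rho_1,\qquad\limsup_{t\to\infty}|\dot q_i-v_0|\le\rho_2$$
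for all robots in $\mathcal R$, all targets satisfying A1 and all initial states.

**Definition 1.** Let $p\ge0$. A $C^1$ torque on an interval of length $\ell$ belongs to $\mathcal H_p$ if $\ell\|\dot\tau\|\le p\|\tau\|$.

Thus $\mathcal H_0$ is the zero-order hold (ZOH). Every fixed finite-dimensional space of $C^1$ waveforms, such as a polynomial hold, lies in some $\mathcal H_p$.

### 2.2 Steered Motions and Lemmas

A *nominal arm* is a smooth periodic positive definite inertia $\bar M$ together with a smooth periodic potential $U\ge0$. Rigid serial arms with revolute joints are of this form. Put
$$|v|_q^2=v^T\bar M(q)v,\qquad W(q,v)=\big(|v|_q^2+2U(q)\big)^{1/2},\qquad \mathcal L[q]=\tfrac{d}{dt}(\bar M\dot q)-\tfrac12\nabla_q|\dot q|_q^2 .$$
We call $|v|_q$ the speed. It differs from $W$ by a bounded amount.

For a smooth function $\phi$, let $R_\phi$ be the robot with inertia $e^\phi\bar M$ and gravity $\nabla U$. Its equation is
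$$e^\phi\Big(\mathcal L[q]+(\nabla\phi\cdot\dot q)\bar M\dot q-\tfrac12|\dot q|_q^2\nabla\phi\Big)+\nabla U=\tau+d. \tag{2}$$
As $\|\phi\|_{C^1}\to0$, its constants in P1–P3 tend to the nominal ones.

**Definition 2.** A *steered motion* under a force $F$ is a curve with Lipschitz velocity that satisfies, almost everywhere,
$$\mathcal L[q]=F+S(q,\dot q)a,\qquad S(q,v)a=|v|_q^2\,a-(a\cdot v)\bar Mv, \tag{3}$$
where the steering $a(t)$ is piecewise continuous.

Two facts follow by substitution.

- **(S1)** Steering does no work: $v\cdot Sa=0$. If $v\ne0$ and $b\cdot v=0$, then $b=Sa$ with $a=b/|v|_q^2$.
- **(S2)** Let $\gamma(s)$ be a unit-speed steered motion with zero force and steering $a_0$. Let $F$ be piecewise continuous, $\ddot s=F\cdot\gamma'(s)$ and $\dot s>0$. Then $\gamma(s(t))$ is a steered motion under $F$, with steering $a_0-F/\dot s^2$.

The next two lemmas are proved in Appendices A and B.

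**Lemma 1.** Let $m\ge2$ and $\epsilon>0$.

1. There is $L$ such that, for any two states of unit speed, a steered motion with $F=0$ and $\|a\|\le\epsilon$ leads from the first to a lattice translate of the second within time $L$.
2. For every $R$ there is $T$ with the following property. For every constant $F$ with $\frac12\le|F|\le1$ and every initial state, some steered motion with $\|a\|\le\epsilon$ has speed at least $R$ at some time in $[0,T]$.

**Lemma 2.** Let $m\ge2$ and $\epsilon,\lambda>0$. Consider steered motions $q_\nu$ on compact time intervals, under forces $\tau_\nu+d_\nu-\nabla U$, with $\|a_\nu\|\le\epsilon$ and $\|d_\nu\|\le\lambda$. Suppose that each bounded subset of $\mathbb R^m$ meets only finitely many of them.

Then there is a smooth $\phi$ with $\|\phi\|_{C^1}\le C_0\epsilon$ such that, for every $\nu$, the torque $\tau_\nu$ and some disturbance bounded by $2\lambda$ take $R_\phi$ from the initial state of $q_\nu$ to its final state in the same time. The constant $C_0\ge1$ depends only on $\bar M$. If the family is finite, $\phi$ can be chosen periodic.

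## 3 Target Tracking under Fully Sampled Control

### 3.1 Distributed Controller-Estimator Algorithm

We retain the first-order estimator of [1]. Let $(\hat q_0,\hat v_0)=(q_0,v_0)$ and $0<\alpha,\beta\le1$. Between samples, $\dot{\hat q}_i=\hat v_i$ and $\dot{\hat v}_i=0$. The estimates are left continuous, and at $t_k$ they jump by
$$\Delta\hat q_i=\alpha\sum_{j=0}^n\frac{w_{ij}}{\varpi_i}(\hat q_j-\hat q_i),\qquad\Delta\hat v_i=\beta\sum_{j=0}^n\frac{w_{ij}}{\varpi_i}(\hat v_j-\hat v_i). \tag{4}$$
The controller uses a *truncated hold*:
$$\tau_i(t)=\begin{cases}\dfrac{\kappa\lambda_m}{h^2}\operatorname{sat}\big(\hat q_i(t_k)-q_i(t_k)\big)+\dfrac{\lambda_m}{h}\big(\hat v_i(t_k)-\dot q_i(t_k)\big),&0\le t-t_k<\ell_{ik},\\[2mm]0,&\ell_{ik}\le t-t_k<h,\end{cases} \tag{5}$$
where $\ell_{ik}=\min\{h,\rho/|\dot q_i(t_k)|\}$ and $\kappa,\rho>0$.

**Remark 1.** The torque is released once the arm has travelled a distance of order $\rho$. Beyond that distance, the Coriolis forces may have turned the velocity so far that a braking torque accelerates the arm. The next subsection shows that no choice of the held value avoids this effect.

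### 3.2 Analysis of Untruncated Holds

Fix a nominal arm with $m\ge2$.

**Lemma 3.** For $\epsilon,\lambda\in(0,1]$ and $p\ge0$ there are $K,c,C>0$ with the following property. Let $\tau\in\mathcal H_p$ on $[0,\ell]$, and let the initial state satisfy $W(0)\ge K\max(1,1/\ell)$. Then some steered motion under $\tau+d-\nabla U$, with $\|a\|\le2\epsilon$ and $\|d\|\le\lambda$, satisfies
$$W(\ell)\ge W(0)+c\ell(1+\|\tau\|). \tag{6}$$
If $p=0$, it can be chosen so that also
$$|q(t)|\ge\tfrac12|q(0)|-C\quad(0\le t\le\ell),\qquad|q(\ell)|\ge c\ell W(0)-C. \tag{7}$$

*Proof.* Put $A=\|\tau\|$ and $B=1+A$.

*Step 1: moves.* Let $e$ be a Euclidean unit vector and $D>0$. Take a shortest unit-speed $\bar M$-geodesic from $0$ to $De$. From any unit-speed state, Lemma 1(1) leads to a translate of its initial state, with a displacement bounded independently of $D$. Then follow the translated geodesic. We call the resulting path a *move* in direction $e$. For a large fixed $D$, every move has length between $c$ and $C$, and displacement within $D/10$ of $De$.

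*Step 2: the fast phase.* Call a state *fast* if $W\ge R\sqrt B$, where $R$ is a large constant. Suppose that the state at time $t_*$ is fast, with $W=W_*$. From then on, follow successive moves $\gamma$ by S2. Choose the direction of each move within an angle $\pi/4$ of the torque at its start. Take $d=\lambda'\bar M\gamma'$, where $\lambda'>0$ is fixed so that $|d|\le\lambda$. Then
$$\frac{d}{ds}\frac{W^2}{2}=\tau\cdot\gamma'+\lambda'.$$

Consider a move that starts with $W=W_j\ge W_*/2$. During it, $W^2$ changes by at most $CB$. For large $R$, both $W$ and the speed therefore stay in $[W_j/2,2W_j]$. Also $|F|\le CB\le\epsilon\dot s^2$, so $|a|\le2\epsilon$.

The move lasts $\Delta_j\le C/W_j$, and $\tau$ varies on it by at most $pA\Delta_j/\ell$. Hence
$$W_{j+1}^2-W_j^2\ge c\big(1+\max_{\rm move}|\tau|\big)-CA\Delta_j/\ell,$$
which gives
$$W_{j+1}-W_j\ge c\int_{\rm move}(1+|\tau|)\,dt-\frac{CA\Delta_j}{\ell W_*}.$$
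In an unfinished move, both the change of $W$ and this integral are at most $CB/W_*$ in absolute value. Summation yields
$$W(t)\ge W_*+c\int_{t_*}^t(1+|\tau|)\,dt-\frac{C_1B}{W_*}. \tag{8}$$
The constants in (8) do not depend on $R$ once $R$ is large. Fix such an $R$ with $R^2\ge2C_1$. Then (8) gives $W\ge W_*/2$, so the construction continues up to time $\ell$.

*Step 3: reaching a fast state.* Since $\tau\in\mathcal H_p$, there is an interval $J\subset[0,\ell]$ of length $\ell/(2p+2)$ on which $|\tau|\ge A/2$. Let $t_J$ be its left end, with $t_J=0$ if $p=0$.

If the initial state is fast, put $t_*=0$. Otherwise $\sqrt B>(K/R)\max(1,1/\ell)$. So $A\ge1$, and both $A$ and $\ell\sqrt A$ are as large as we wish when $K$ is large. Take $a=d=0$ until $t_J$. If the state is then fast, put $t_*=t_J$.

If it is not, keep $d=0$ and use the time variable $\sqrt A\,(t-t_J)$. Equation (3) keeps its form, and the initial speed is at most $\sqrt2R$. Let $T$ be given by Lemma 1(2) for the speed $2R$. On $[0,T]$ the rescaled force equals
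$$\frac{\tau(t_J)}{A}+O\Big(\frac1A+\frac{pT}{\ell\sqrt A}\Big).$$
Apply the steering that Lemma 1(2) provides for the constant force $\tau(t_J)/A$. The rescaled speeds are uniformly bounded on $[0,T]$. By Gronwall's inequality, for large $K$ the actual rescaled speed reaches $\sqrt2R$. The state is then fast, at a time $t_*\le t_J+T/\sqrt A$ that lies in the first half of $J$.

In every case $W_*\ge W(0)\ge K/\ell$, and $[t_*,\ell]$ contains half of $J$. So (8) gives
$$W(\ell)\ge W(0)+c\ell B-C_1\ell B/K,$$
which proves (6) for large $K$.

*Step 4: location.* Let $p=0$. Then $t_*\le\ell/4$, and $|q(t)-q(0)|\le C$ for $t\le t_*$. Let $e_1$ be the direction of $\tau$, chosen arbitrarily if $\tau=0$. Choose a unit vector $e_2\perp e_1$ with $e_2\cdot q(0)\ge0$, and use $e=(e_1+e_2)/\sqrt2$ for all moves.

Since $e\cdot q(0)\ge-|q(0)|/\sqrt2$, we have $|q(0)+se|\ge\max(|q(0)|,s)/\sqrt2$ for $s\ge0$. During move $j+1$, the position is within $jD/10+C$ of $q(0)+jDe$. Thus
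$$|q|\ge\tfrac12\max(|q(0)|,jD)-C.$$
The speed is at least $W(0)/4$ after $t_*$, so at least $c\ell W(0)-1$ moves are completed. This proves (7). ∎

Let $x_k$ be the state of one robot at $t_k$, and let $\mathbf x_k=(x_0,\dots,x_k)$ be its sample history. Let $\ell(\mathbf x_k)>0$ and $\Gamma(\mathbf x_k)\ge0$ be arbitrary finite-valued functions. A controller is of *type* $(p,\ell,\Gamma)$ if $t_{k+1}-t_k=\ell(\mathbf x_k)$ and its torque $\tau^k$ on $[t_k,t_{k+1})$ satisfies $\tau^k\in\mathcal H_p$ and $\|\tau^k\|\le\Gamma(\mathbf x_k)$. No continuity or bound on memory is required. For a single controller, $\Gamma$ is no restriction, because one can take $\Gamma=\|\tau^k\|$.

**Theorem 1.** For every nominal arm with $m\ge2$, every $\delta\in(0,1]$ and every $p\ge0$, there are $K,c>0$ such that the following holds. Fix $\ell$, $\Gamma$ and an initial state with $W(x_0)\ge K$. Suppose that $\ell(\mathbf x_k)W(x_k)\ge K$ whenever $W(x_0)\le\dots\le W(x_k)$.

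1. For every $N$ there is a smooth periodic $\phi$ with $\|\phi\|_{C^1}\le\delta$ such that, for every controller of type $(p,\ell,\Gamma)$, some disturbance with $\|d\|\le\delta$ makes $R_\phi$ satisfy
$$W(x_{k+1})\ge W(x_k)+c\,\ell(\mathbf x_k)\big(1+\|\tau^k\|\big),\qquad0\le k<N. \tag{9}$$
In particular, $W(x_N)^2\ge W(x_0)^2+2cKN$.
2. If $p=0$ and $\ell\equiv h$, one smooth $\phi$ with $\|\phi\|_{C^1}\le\delta$, not necessarily periodic, gives (9) for all $k\ge0$. Hence $|\dot q(t_k)|\to\infty$. In this case the hypothesis reads $W(x_0)\ge K\max(1,1/h)$.

*Proof.* Use Lemma 3 with $\epsilon=\delta/(2C_0)$ and $\lambda=\delta/4$. We build a tree of sample histories with root $x_0$.

At a node $\mathbf x_k$, the permitted torques are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, they contain a finite $\delta/2$-net. For each torque in this net, Lemma 3 gives a steered motion from $x_k$. Its final state defines a child of the node. Since $W$ increases along every branch, the hypothesis of Lemma 3 holds at every node.

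For part 1, apply Lemma 2 to the finitely many motions in the first $N$ levels. For part 2, note that $W(x_k)\ge ckh$ at depth $k$. By (7), the distance from the origin to the motions of depth $k$ tends to infinity. Each level is finite, so Lemma 2 applies to the whole tree.

Now let a controller apply $\tau^k$ at a node. Choose $\tau'$ in the net with $\|\tau'-\tau^k\|\le\delta/2$, and add $\tau'-\tau^k$ to the disturbance that Lemma 2 provides for $\tau'$. The total disturbance is at most $\delta$, and the next sample is the corresponding child. Finally, (6) and $1+\|\tau'\|\ge\frac12(1+\|\tau^k\|)$ give (9). ∎

**Remark 2.** The robot is chosen before the controller, once the type and the initial state are fixed. Thus exact knowledge of the model does not help within a prescribed torque bound $\Gamma$, however fast that bound grows.

**Remark 3.** The theorem bounds only $\phi$ and its first derivatives, as P1–P3 require. It gives no bound on higher derivatives, and $R_\phi$ need not be a rigid-link arm. For periodic inertias it excludes a velocity bound that is uniform over the robots. Divergence of a single robot is proved without periodicity.

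### 3.3 Analysis of the Truncated Hold

**Theorem 2.** Let $m\ge1$. There are $\kappa,\rho>0$, depending only on $\lambda_m,\lambda_M,\lambda_c$, with the following property. Under A1–A2 there are $h_*,C_*>0$ such that, for $h\le h_*$, DCEA (4)–(5) gives
$$\limsup_{t\to\infty}|q_i-q_0|\le C_*h^2,\qquad\limsup_{t\to\infty}|\dot q_i-v_0|\le C_*h \tag{10}$$
for all robots in $\mathcal R$ and all initial states. For given initial data, the velocities are bounded uniformly over $\mathcal R$, and $\ell_{ik}=h$ for all large $k$. If $m=1$, the same conclusions hold with $\ell_{ik}\equiv h$.

*Proof.* The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\lambda_m,\lambda_M,\lambda_c$. Constants $C_*$ may also depend on $\lambda_g,\lambda_d,\gamma_1,\gamma_2,\alpha,\beta$ and the graph. We choose $\rho\le1$, then $\kappa\le\rho$, then $h$ sufficiently small.

*Step 1: the estimator.* Let $\mathcal D=[w_{ij}/\varpi_i]_{i,j\ge1}$ and $P_\alpha=(1-\alpha)I+\alpha\mathcal D$. By A2, $\mathcal D$ is Schur stable [1, Lemma 1]. The stacked errors $(\hat q_i-q_0,\ h(\hat v_i-v_0))$ at the samples obey a recursion with the matrix
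$$\begin{bmatrix}P_\alpha&P_\beta\\0&P_\beta\end{bmatrix}\otimes I_m .$$
This matrix is Schur stable and independent of $h$. By Taylor's formula, the input of the recursion is at most $C_*h^2$. Hence these errors are at most $C_*h^2$ for large $k$.

*Step 2: one period.* Drop the index $i$, and put
$$\sigma=\frac{t-t_k}{h},\qquad u=h\dot q,\qquad r_k=h\hat v(t_k)-\kappa\operatorname{sat}\big(q(t_k)-\hat q(t_k)\big),\qquad s_k=u_k-r_k .$$
Let $\omega_k=\min(1,\rho/|u_k|)$ and $\eta=(\lambda_g+\lambda_d)h^2$. Then (1) becomes
$$\mathcal Mu'+\mathcal C(q,u)u=-\lambda_ms_k\mathbf 1_{\{\sigma<\omega_k\}}+f,\qquad|f|\le\eta .$$
Let $Y^2=u^T\mathcal Mu$. By P2, $(Y^2/2)'$ is the inner product of $u$ with the right-hand side. So solutions exist for all time, and throughout the period
$$|u|\le Cn_k,\qquad n_k=|u_k|+|r_k|+\eta .$$
By P2–P3, $|\mathcal M'|\le2\lambda_c|u|$. Hence, for $\sigma\le\omega_k$,
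$$u(\sigma)=u_k-\sigma Q_ks_k+O\big(\sigma(n_k^2+\eta)\big), \tag{11}$$
where $Q_k=\lambda_m\mathcal M(q(t_k))^{-1}$ satisfies $\mu I\le Q_k\le I$ with $\mu=\lambda_m/\lambda_M$.

*Step 3: braking.* For small $h$ and large $k$, we have $|r_k|\le2\kappa$ and $\eta\le\kappa^2$. Suppose that $|u_k|\ge\kappa/\rho$. Since $\omega_k|u_k|\le\rho$, (11) gives, for $\sigma\le\omega_k$,
$$s_k=u_k+O(\rho|u_k|),\qquad u(\sigma)=(I-\sigma Q_k)u_k+O(\rho|u_k|).$$
The work done by the torque is therefore at most $-\lambda_m\omega_k(\frac12-C\rho)|u_k|^2$. Fix $\rho$ with $C\rho\le\frac14$. The work done by $f$ is at most $C\kappa^2|u_k|$, while $\omega_k|u_k|\ge\kappa$. For small $\kappa$, it follows that
$$Y_{k+1}^2\le Y_k^2-c\kappa|u_k| .$$
If instead $|u_k|<\kappa/\rho$, then $Y_{k+1}\le C\kappa$.

Thus $|u_k|\le C\kappa\le\rho$, and so $\omega_k=1$, for all large $k$. The estimator does not depend on the robots, so Steps 2 and 3 also give the uniform velocity bound.

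If $m=1$ and the hold is never truncated, put $y=\sqrt{\mathcal M}\,u$. Then $y'=(-\lambda_ms_k+f)/\sqrt{\mathcal M}$. Hence $y_{k+1}=(1-\theta_k)y_k+O(\kappa)$ with $\theta_k\in[\mu,1]$. Again $|u_k|\le C\kappa$ for large $k$.

*Step 4: tracking.* Put $e_k=q(t_k)-q_0(t_k)$, $z_k=\operatorname{sat}(e_k)$ and
$$E_k=\kappa|s_k|+\kappa^2|z_k|+C_*h^2 .$$
For large $k$, we have $|s_k|\le C\kappa$ and $|r_k-hv_0(t_k)+\kappa z_k|\le C_*h^2$. So $n_k^2+\eta=O(E_k)$. Integrating (11) gives
$$e_{k+1}=e_k-\kappa z_k+(I-\tfrac12Q_k)s_k+O(E_k).$$
Since $\operatorname{sat}$ is nonexpansive, this also gives $r_{k+1}-r_k=O(E_k)$. Therefore
$$|e_{k+1}|\le|e_k|-\kappa|z_k|+|s_k|+CE_k,\qquad|s_{k+1}|\le(1-\mu)|s_k|+CE_k .$$
Let $\mathcal V_k=|e_k|+2|s_k|/\mu$. For small $\kappa$,
$$\mathcal V_{k+1}\le\mathcal V_k-\tfrac12(\kappa|z_k|+|s_k|)+C_*h^2\le\mathcal V_k-\tfrac\kappa2\min(1,\mathcal V_k)+C_*h^2 .$$
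If $C_*h^2<\kappa/2$, then $\limsup\mathcal V_k\le2C_*h^2/\kappa$. By (11) and A1, eventually $|u-hv_0|\le C_*h^2$ between the samples as well. This proves (10). ∎

**Corollary 1.** Under A1–A2, the control problem is solvable by a ZOH with some fixed period if and only if $m=1$. For every $m$, it is solvable by a truncated hold with a small fixed period.

*Proof.* The positive statements follow from Theorem 2. Let $m\ge2$ and consider any ZOH algorithm. Fix the target, the other robots, their disturbances and all initial data. The network learns about robot 1 only through its samples, so the torque of robot 1 is a function of its own sample history.

Apply Theorem 1(2) with $\bar M=\frac12(\lambda_m+\lambda_M)I$, $U=0$, a fast initial state, and $\delta$ so small that $R_\phi\in\mathcal R$. The velocity of robot 1 is unbounded, whereas that of the target is bounded. ∎

The torque in (5) grows linearly with the speed. No shaping of the waveform removes this requirement.

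**Theorem 3.** Let $m\ge2$, let $\bar M$ be constant, and let $U=0$ and $\delta\in(0,1]$. There are $K,c>0$ with the following property. Let $h\le1$ and $W(x_0)\ge K/h$. Suppose that a fully sampled controller applies piecewise continuous torques with $\|\tau^k\|\le chW(x_k)$ whenever $W(x_k)\ge W(x_0)$. Then, for every $N$, some smooth periodic $\phi$ with $\|\phi\|_{C^1}\le\delta$ and some disturbance with $\|d\|\le\delta$ give
$$W(x_N)\ge W(x_0)+cNh.$$

*Proof.* Let $\epsilon=\delta/(2C_0)$, and let $L$ be given by Lemma 1(1). Consider one period $[0,h]$ with initial speed $V\ge K/h$. Put $t_*=2L/V$, which is at most $h/2$ for large $K$. Choose a unit-speed vector $b$ with $b\cdot\int_{t_*}^h\tau\,dt\ge0$.

Take a path from Lemma 1(1) that ends with velocity $b$, and extend it by a straight line. Follow it by S2, with $d=0$, until $t_*$. For small $c$, the speed changes by at most $Cch\le V/2$, and $|a|\le2\epsilon$. So the straight part is reached by time $t_*$.

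Afterwards take $a=0$ and $d=\lambda'\bar Mb$, where $\lambda'>0$ is fixed so that $|d|\le\delta/2$. For small $c$,
$$W(h)\ge b^T\bar M\dot q(h)\ge V-Cch+\lambda'h/2\ge V+ch .$$
Repeat this for $N$ periods and apply Lemma 2. ∎

**Remark 4.** Let $m\ge2$ and $h\le1$. Suppose that a controller bounds the velocity uniformly over $\mathcal R$ from each initial state. By Theorem 3, it uses torques larger than $chW$ at arbitrarily high speeds. If its torque is piecewise constant, it also uses pieces shorter than $K/W$ at arbitrarily high speeds. This follows from Theorem 1(1) by counting the switching instants as samples. Controller (5) attains both orders in the speed.

**Remark 5.** The threshold $K/h$ in Theorem 1 has the right order for small $h$. Suppose that $|r_k|\le2\kappa$ from the start, as for a known target at rest, and that $|\dot q(0)|\le\rho\sqrt\mu/h$. Step 3 in the proof of Theorem 2 then shows that truncation never occurs, so the ordinary ZOH succeeds.

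## 4 Illustrative Examples

**Example 1.** Let $\bar M=I_2$, $U=0$ and $\tau^k=-\dot q(t_k)/h$. The nominal robot stops in one period. Now let it start with a large speed $V$, and steer it through a half circle of radius $1/\epsilon$. This takes a time close to $\pi/(\epsilon V)$, during which the torque does no net work. For the rest of the period the torque points along the velocity, so the next sampled speed is $2V-O(1/(\epsilon h))$. By Lemma 2, an inertia error of $C^1$ size $O(\epsilon)$ and an arbitrarily small disturbance produce this sample.

**Example 2.** Consider the two-joint revolute arms simulated in [1]. Suppose that their PD-like torques are computed from samples and held for a fixed period. Theorem 1 applies for every choice of gains and period, and also after any model-based term is added to the held value. With (5) and a small period, Theorem 2 gives global tracking on the same digraph.

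**Example 3.** Let $e$ be a unit vector. For small $h$, the two targets
$$q_0(t)=\pm\frac{\gamma_2h^2}{4\pi^2}\Big(1-\cos\frac{2\pi t}{h}\Big)e$$
satisfy A1 and have identical position and velocity samples. Hence every algorithm has $\rho_1\ge\gamma_2h^2/(2\pi^2)$ and $\rho_2\ge\gamma_2h/(2\pi)$. The orders in (10) are therefore optimal.

## 5 Conclusion

Global tracking under fully sampled control has been studied for robots satisfying P1–P3. With two or more joints, it cannot be achieved by a zero-order hold with any fixed period. With a small period, it is achieved at the optimal order of accuracy by releasing a PD-like torque early at high speed. It remains open whether the obstruction persists under bounds on higher derivatives of the inertia, and whether one exactly known robot defeats all ZOH controllers without a prescribed torque bound.

## Appendix A: Proof of Lemma 1

Use position–momentum coordinates. Let $\Sigma$ be the level set of $H=\frac12|v|_q^2-F\cdot q$ through the initial state $x$. Steering preserves $\Sigma$. The time-one map $\Phi$ of the unsteered motion preserves the Liouville measure $\operatorname{vol}$ on $\Sigma$, which is area divided by $|\nabla H|$.

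At bounded speeds, $|\nabla H|$ is bounded above and away from zero on $\Sigma$, and the second derivatives of $H$ are bounded. So balls in $\Sigma$ of a fixed radius have measures between two positive constants. All these bounds are uniform in $F$ and in the level.

*Local step.* We claim that there is $r\in(0,1]$ with the following property. From any $y\in\Sigma$ of speed at most $R$ (take $R=1$ in part 1), every point of $\Sigma$ within distance $r$ of $\Phi(y)$ can be reached within time $2$, with $\|a\|\le\epsilon$.

The unsteered motion from $y$ has nonzero velocity on some compact subinterval of $(0,1)$. Take a force near $F$, and two unsteered motions on a common level set, one starting near $y$ and the other ending near $\Phi(y)$. Join their paths by a smooth cutoff on that subinterval. Traverse the joined path at the speed that keeps $H$ constant. The residual force does no work, and it tends to zero uniformly as the data approach $(F,y,\Phi(y))$. By S1, it equals $Sa$ with $a$ small. The pairs $(F,y)$ form a compact set modulo the lattice, so $r$ can be chosen uniformly.

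Let $N_r$ denote the open $r$-neighbourhood in $\Sigma$. Put $X_0=\{x\}$ and $X_{j+1}=N_r(\Phi X_j)$. As long as the speeds are at most $R$, all of $X_j$ is reachable within time $2j$.

*Part 1.* Modulo the lattice, $\Sigma$ is compact, and it is connected because $m\ge2$. If $X\ne\emptyset$ and $N_rX\ne\Sigma$, some point has distance exactly $r/2$ from $X$. The open $r/2$-ball around it lies in $N_rX\setminus X$. So $\operatorname{vol}X_j$ grows by a fixed amount at each step until $X_j=\Sigma$. This takes a bounded number of steps.

*Part 2.* We first show that every bounded measurable $X\subset\Sigma$ with speeds below $R$ satisfies
$$\operatorname{vol}(N_rX)\ge(1+c)\operatorname{vol}X. \tag{12}$$
From any point of $X$, move $q$ in the direction of $F$. Keep the direction of the velocity fixed, choosing any direction if the velocity is zero, and adjust the speed to stay on $\Sigma$. Within a bounded distance $D_0$, the speed becomes so large that the path leaves $N_rX$. The path therefore contains the centre of an $r/2$-ball in $N_rX\setminus X$.

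Apply this to a maximal $(2D_0+2)$-separated subset of $X$, with $N$ points. The resulting balls are disjoint, so $\operatorname{vol}(N_rX\setminus X)\ge cN$. Maximality gives $\operatorname{vol}X\le CN$. This proves (12).

Suppose that no steered motion reaches speed $R$ within time $2j$. Then (12) gives $\operatorname{vol}X_j\ge c(1+c)^{j-1}$. But the positions in $X_j$ lie within $Cj$ of the initial position, so $\operatorname{vol}X_j\le Cj^m$. This bounds $j$ uniformly. ∎

## Appendix B: Proof of Lemma 2

For a finite family, work on the torus $\mathbb R^m/2\pi\mathbb Z^m$. Otherwise work in $\mathbb R^m$. Each motion will be changed finitely many times, with its end states fixed. Each change leaves an arbitrarily small uniform residual in (3), which is added to $d_\nu$.

*Step 1: switching off the steering.* Fix a smooth $\chi$, supported in $[-1,1]$, with $\chi(s)=s^2/2$ near $0$. Given an instant $t_*$, let $b$ be the one-sided limit of $\bar M^{-1}Sa$ at $t_*$, taken separately on each side. For small $\eta>0$, put
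$$\tilde q(t)=q(t)-\eta^2\chi\Big(\frac{t-t_*}{\eta}\Big)b,\qquad\tilde a(t)=\Big(1-\chi''\Big(\frac{t-t_*}{\eta}\Big)\Big)a(t).$$
As $\eta\to0$, we have $\tilde q\to q$ in $C^1$, and the residual in (3) tends to zero uniformly. The state at $t_*$ is unchanged, $\tilde a$ vanishes near $t_*$, and $|\tilde a|\le C|a|$.

Do this, on disjoint windows, at the ends of every motion and at the discontinuities of its steering. Each $a_\nu$ is now continuous, with compact support $Z_\nu$ in the interior of its time interval.

*Step 2: general position.* Since $m\ge2$, the image of the Lipschitz curve $\dot q_\nu$ has measure zero. Add $ty$ to $q_\nu$ near $Z_\nu$, using a smooth cutoff and a small generic vector $y$. The velocity is then nonzero on $Z_\nu$. So no parameter in $Z_\nu$ shares its position with a nearby parameter, and this persists under $C^1$-small changes.

Consider the remaining pairs $(s,t)$, where $s$ lies in some $Z_\nu$ and $t$ is a parameter of any motion. Only motions that come within distance one of each other matter. Cover these pairs by products $I\times I'$ of disjoint compact parameter intervals, with $I$ interior, so that each motion occurs finitely often.

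Treat the products in turn. By Sard's theorem, the $C^1$ map $(s,t)\mapsto q(t)-q(s)$ has arbitrarily small regular values. Translate the piece $I$ by such a value, using a cutoff that vanishes on $I'$ and near the ends. For $m\ge3$, no coincidence $q(s)=q(t)$ remains on $I\times I'$. For $m=2$, the two velocities are linearly independent at each coincidence. These properties survive sufficiently small later changes.

Each $Z_\nu$ now contains finitely many parameters involved in coincidences. Switch off the steering at these parameters as in Step 1. The change is $C^1$-small and fixes the coincidence points. The difference map remains injective near each coincidence pair, so no new coincidence with a parameter in $Z_\nu$ appears.

Let $Z_\nu$ now denote the reduced support. Every point of $q_\nu(Z_\nu)$ is visited exactly once by the whole family, with nonzero velocity, and $|a_\nu|\le C\epsilon$.

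*Step 3: the inertia.* Along $q_\nu$, put $g=2Sa_\nu/|\dot q_\nu|_q^2$ on $Z_\nu$ and $g=0$ elsewhere. By Step 2, $g$ is a continuous function on the image of $q_\nu$, with $|g|\le C\epsilon$. Since $g\cdot\dot q_\nu=0$, it satisfies $g(x)\cdot(y-x)=o(|y-x|)$ uniformly on that image. By Whitney's extension theorem [12], this condition yields a $C^1$ function $\psi_\nu$ with $\psi_\nu=0$ and $\nabla\psi_\nu=g$ on the image.

Multiply $\psi_\nu$ by a cutoff that equals one near $q_\nu(Z_\nu)$, vanishes at distance $r_\nu$ from it, and has gradient at most $C/r_\nu$. For small $r_\nu$, we have $|\psi_\nu|\le C\epsilon r_\nu$ and $|\nabla\psi_\nu|\le C\epsilon$ on the support. So the product has $C^1$ norm at most $C\epsilon$, and its value and gradient along $q_\nu$ are unchanged. Choose the $r_\nu\le1$ so that the supports are disjoint and each misses all other motions.

For the sum of these products, equation (2) reduces to (3) along every motion. Finally, mollify each product. The accelerations are bounded on each motion, so this leaves an arbitrarily small uniform residual in (2). The resulting locally finite sum $\phi$ is smooth, satisfies $\|\phi\|_{C^1}\le C_0\epsilon$, and is periodic when constructed on the torus. Keeping the total residual on each motion below $\lambda$ completes the proof. ∎
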